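# How Much Can a Concave Relaxation Recommend Without Error? Sharp Limits for Dynamic Treatment Regimes with Stage-Specific Tailoring Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous outcome weighted learning (SOWL) fits all rules of a dynamic treatment regime by maximizing one concave objective. It is not Fisher consistent, and its authors left open which relaxation and which recoding of the rewards should be used. We study both questions at the population level, for binary treatments and rules that may use different tailoring variables at different stages. A method may abstain. We call it sound if following its recommendations never lowers the best attainable value, whatever stage-specific tailoring covariates are added. For nonnegative rewards, SOWL is sound once a zero score is read as an abstention. We compare it with all sound procedures built from finitely many concave maximizations over stagewise scores. For any number of stages, none that uses the reward only through its conditional mean can recommend more than SOWL. For two stages and arbitrary use of the reward, none can recommend more than SOWL centered at a conditional median. For any number of stages and finitely supported data, we characterize the attainable recommendations by linear inequalities. The limits are severe. In a balanced trial with normal outcomes of common variance and inert later treatments, a sound first-stage recommendation requires an effect of about 1.60 standard deviations with two stages and 2.54 with three.

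## 1 Introduction

The care of a chronic illness is a sequence of decisions, and a dynamic treatment regime (DTR) supplies a rule for each of them. In practice each rule consults a few tailoring variables, and these change from one visit to the next. Dynamic programming then need not find the best available regime, because the best late rule depends on which patients the early rules send to it. This is a strong reason to fit all the rules at once.

Zhao, Zeng, Laber and Kosorok (2015) introduced backward, iterative and simultaneous outcome weighted learning (BOWL, IOWL and SOWL). The last replaces a product of indicators by a multivariate hinge, so that the whole regime is fitted by one concave program. Their Proposition 3.2 asserts that SOWL is Fisher consistent, and their Theorem 3.3 bounds its regret by a multiple of its excess surrogate value. Their discussion leaves open how the concave relaxation should be chosen and how the rewards should best be recoded.

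Laha et al. (2024) showed that the bivariate hinge is in fact not Fisher consistent, and that sufficiently smooth, strictly concave surrogates that are bounded above fail as well. Laha et al. (2025) proved related results for multiple treatments. These papers show that particular families fail on some distribution. They do not determine what the best concave method achieves on a given distribution. On recoding, Zhou et al. (2017) and Liu et al. (2018) subtract a regression estimate of the mean reward to reduce variance, and the latter reverse the treatment label when the residual is negative.

In this paper we ask how much a concave method can recommend if it must never be wrong. The competitors include every concave surrogate, every recoding, and every finite sequence of concave fits over stagewise scores. Soundness must persist when a covariate is added to the rule at one stage and withheld from the others. Our contributions are as follows.

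1. For nonnegative rewards, SOWL with abstention is sound, and it obeys an excess-value bound that is free of the number of stages and of the randomization probabilities.
2. On every distribution with nonnegative rewards, SOWL can recommend whatever a sound mean-based concave procedure can.
3. For two stages, the optimal recoding subtracts a conditional median. The resulting version of SOWL can recommend whatever any sound concave procedure can.
4. For any number of stages, we characterize the attainable recommendations when the data have finite support. We also find the exact effect-size threshold when later treatments are inert.

Several of our tools come from combinatorial optimization, where soundness is called persistency (Nemhauser and Trotter, 1975; Hammer et al., 1984; Lu and Williams, 1987). The first contribution is a quantitative form of the persistency argument of Kolmogorov (2012), who also proved that roof duality is the tightest bisubmodular relaxation of a quadratic function. Finocchiaro et al. (2022) read another inconsistent hinge as a rule for abstaining. Our lower bounds adapt graph covers, which Ruozzi and Tatikonda (2013) used to delimit message passing. Here a cover must also respect sequential randomization, and that constraint produces the median. The inequalities in the fourth contribution are an analog of the sufficient condition of Shekhovtsov (2014). We prove that in our setting they are also necessary.

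Section 2 defines the problem and the methods. Section 3 states the main results, Section 4 works out two examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 General Methodology

### 2.1 Regimes and partial regimes

There are $T\ge2$ stages. A patient's record is $O=(X_1,A_1,\dots,X_T,A_T,R)$, with covariate vectors $X_j$, treatments $A_j\in\{-1,1\}$ and an integrable total reward $R$. Write $A=(A_1,\dots,A_T)$ and $H_j=(X_1,A_1,\dots,A_{j-1},X_j)$. The tailoring variable $S_j$ is a given function of $H_j$; Zhao et al. (2015) take $S_j=H_j$. These functions and the known randomization probabilities $\pi_j(a,H_j)\ge c_0>0$ are fixed throughout. A *trial* is a law $P$ of $O$ with $P(A_j=a\mid H_j)=\pi_j(a,H_j)$.

An investigator may add a tailoring covariate at each stage. An *extended trial* is a law of $(O,U_1,\dots,U_T)$ in which each $U_j$ takes finitely many values and

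$$
P(A_j=a\mid H_j,U_1,\dots,U_j)=\pi_j(a,H_j),\qquad j=1,\dots,T. \tag{2.1}
$$

Its tailoring variable at stage $j$ is $Z_j=(S_j,U_j)$. A trial is the special case of constant $U_j$.

A *regime* $d$ consists of measurable rules $d_j(Z_j)\in\{-1,1\}$. With $\pi_j=\pi_j(A_j,H_j)$ and $W=R/\prod_j\pi_j$, its value is

$$
V(d)=E\Big[W\prod_{j=1}^T I\{A_j=d_j(Z_j)\}\Big].
$$

A *partial regime* $y$ may also take the value $0$, which means abstention. We say that $y'$ *extends* $y$ if $y'_j=y_j$ almost surely where $y_j\neq0$. Let $y\triangleright d$ be the regime that follows $y$ where $y$ is nonzero and follows $d$ elsewhere. Put

$$
V^*=\sup_dV(d),\qquad V^*(y)=\sup_dV(y\triangleright d).
$$

The partial regime $y$ is *correct* if $V^*(y)=V^*$.

### 2.2 Concave procedures

A *concave procedure* has finitely many steps. Each step specifies convex subsets $C_1,\dots,C_T$ of Euclidean spaces and a function $L(o;\cdot)$ that is concave on $\prod_jC_j$ for every record $o$. It then takes measurable scores $g_j$, with values in $C_j$, that maximize

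$$
E\,L\{O;g_1(Z_1),\dots,g_T(Z_T)\}.
$$

We take such expectations to be well defined. The function $L$ may also depend arbitrarily on the patient's scores from earlier steps. At the end, the recommendation $y_j\in\{-1,0,1\}$ is a function of $S_j$ and the stage-$j$ scores.

The objectives, the stopping decision and the final functions may depend in any way on the joint law of $O$ and the scores computed so far. Thus tuning and recoding are unrestricted. The essential restriction is that $U_j$ enters only through the stage-$j$ scores.

A *run* is one sequence of choices of maximizers. The procedure is *sound* if every run on every extended trial gives a correct recommendation. It is *sound for nonnegative rewards* if this holds whenever $R\ge0$.

The procedure is *mean-based* if its runs on a trial are unchanged when the conditional law of $R$ given $(H_T,A_T)$ is replaced by another with the same mean. This holds if its objectives and final functions are fixed in advance and each $L$ is affine in $R$. Examples, with the reward recorded at the end, are the population versions of BOWL, IOWL, least-squares Q-learning on the tailoring variables, and SOWL with any concave surrogate.

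### 2.3 Approach 1: SOWL with abstention

Let $m(z_1,\dots,z_k)=\{1+\min(z_1,\dots,z_k,1)\}/2$. For $R\ge0$ and real scores $f_j=f_j(Z_j)$, define

$$
M(f)=E\{W\,m(A_1f_1,\dots,A_Tf_T)\}.
$$

The SOWL objective of Zhao et al. (2015) is $V_\psi=2M-EW$. We maximize $M$ and recommend $\operatorname{sign}(f)$, where $\operatorname{sign}(0)=0$. Note that $M(d)=V(d)$ for every regime $d$.

### 2.4 Approach 2: Centered SOWL

Let $T=2$, allow rewards of either sign, and let $c=c(H_2)$ be integrable. Following the label reversal of Liu et al. (2018), put $\tilde A_2=A_2$ if $R>c$ and $\tilde A_2=-A_2$ if $R<c$. Either label may be used when $R=c$. Define

$$
\tilde W=\frac{|R-c|}{\pi_1\pi_2},\qquad B=\frac{c}{\pi_1}-\frac{(c-R)_+}{\pi_1\pi_2}.
$$

We have $(R-c)I(A_2=d_2)=|R-c|\,I(\tilde A_2=d_2)-(c-R)_+$. Moreover, $I(A_2=d_2)/\pi_2$ has conditional mean one given $(H_2,U_1,U_2)$. Hence in every extended trial

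$$
V(d)=E\{\tilde W\,I(A_1=d_1)I(\tilde A_2=d_2)+B\,I(A_1=d_1)\}. \tag{2.2}
$$

With $B_+$ and $B_-$ the positive and negative parts of $B$, centered SOWL maximizes the concave objective

$$
M_c(f)=E\big[\tilde W\,m(A_1f_1,\tilde A_2f_2)+B_+m(A_1f_1)+B_-\{m(-A_1f_1)-1\}\big]
$$

and recommends $\operatorname{sign}(f)$. When $|f_1|\le1$, the last two terms sum to $B\,m(A_1f_1)$. Therefore $M_c(d)=V(d)$ for every regime.

## 3 Theoretical Results

We first show that both approaches are sound and then prove the matching lower bounds. Throughout, $N$ denotes either $M$ (with $R\ge0$) or $M_c$ (with $T=2$), and $N^*=\sup_fN(f)$.

### 3.1 Soundness and excess values

For scores $f$ and $t\in(0,1]$, let $y^t_j=\operatorname{sign}(f_j)I(|f_j|\ge t)$.

**Proposition 3.1. (SOWL and centered SOWL)** *In every extended trial, $N$ attains its maximum. If $f$ is a maximizer, then so is $y=\operatorname{sign}(f)$, and $V(y\triangleright d)\ge V(d)$ for every regime $d$. For arbitrary $f$ and $t\in(0,1]$,*

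$$
V^*-V^*(y^t)\le \frac2t\,\{N^*-N(f)\}. \tag{3.1}
$$

For SOWL the right side is $t^{-1}\{V_\psi^*-V_\psi(f)\}$, so (3.1) is a valid replacement for Theorem 3.3 of Zhao et al. (2015).

**Remarks:** The constant cannot be lowered uniformly in $T$. Take no covariates and $\pi_j=1/2$. Let $E(R\mid A)$ be $2^{1-T}$ if $A_1=1$, be $1$ if $A=(-1,\dots,-1)$, and be $0$ otherwise. Then $M^*=V^*=1$. At $f=(t,0,\dots,0)$ we have $M(f)=1-t/2$, and the two sides of (3.1) are $1-2^{1-T}$ and $1$. Letting $t\downarrow0$ also shows that no such bound holds without a threshold.

### 3.2 Twin trials and the optimality of SOWL

A *twin* of a trial $P$ is an extended trial in which $O$ has law $P$ and, for each $j$ separately, $U_j$ is independent of $O$ given $S_j$. The added covariates may still be informative jointly.

**Lemma 3.2.** *Every run of a concave procedure on $P$ is also a run on every twin of $P$.*

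If the objectives are strictly concave, this is the only run, up to null sets. The procedure then necessarily ignores the added covariates.

For a partial regime $y$ of $P$, let $N^*(y)$ be the supremum of $N(f)$ over scores with $|f_j|\le1$ and $f_j=y_j$ where $y_j\ne0$. A dagger marks values computed in an extended trial $P^\dagger$.

**Theorem 3.3. (SOWL)** *Let $P$ be a trial with $R\ge0$. There is an extended trial $P^\dagger$ with nonnegative rewards on which every run on $P$ of every mean-based concave procedure is again a run, and for which*

$$
V_\dagger^*-V_\dagger^*(y)=M^*-M^*(y)\quad\text{for every partial regime }y\text{ of }P.
$$

*Consequently, if a mean-based concave procedure is sound for nonnegative rewards and recommends $y$ on $P$, then $\operatorname{sign}(f)$ extends $y$ for some maximizer $f$ of $M$.*

*If $P(R>0\mid H_T,A_T)\le2^{1-T}$ almost surely, these statements hold for all concave procedures, mean-based or not.*

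The comparison holds distribution by distribution. Where all SOWL maximizers abstain, no other surrogate, backward fit or iteration in this class can safely fill the gap. The theorem also gives the price of trying: a procedure that returns a full regime $d$ has regret exactly $M^*-V(d)$ in $P^\dagger$.

### 3.3 The optimal recoding for two stages

A procedure that uses more than the mean of the reward can do better. For $T=2$, let $c^*(H_2)$ be a measurable median of the equal mixture of the two laws of $R$ given $(H_2,A_2=1)$ and $(H_2,A_2=-1)$. Under balanced randomization this is a conditional median of $R$ given $H_2$.

**Theorem 3.4. (Centered SOWL)** *Every two-stage trial $P$ has a twin $P^\dagger$ for which*

$$
V_\dagger^*-V_\dagger^*(y)=M_{c^*}^*-M_{c^*}^*(y)\quad\text{for every partial regime }y\text{ of }P.
$$

*Consequently, if any sound concave procedure recommends $y$ on $P$, then $\operatorname{sign}(f)$ extends $y$ for some maximizer $f$ of $M_{c^*}$.*

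Median-centered SOWL is itself a sound concave procedure, by Proposition 3.1, so the bound is attained. The median appears because, with suitable tie-breaking, it makes the recoded label $\tilde A_2$ independent of the treatment $A_2$ given $H_2$. The label could then have been encoded in covariates measured before treatment, and the twin does exactly that.

**Remarks:** In the extended trials of Theorems 3.3 and 3.4, $E(U_k\mid O)=0$ for every $k$. The obstruction therefore also affects linear scores on the entire history, $f_j=\langle\beta_j,H_j\rangle+\sum_{k\le j}\theta_{jk}U_k$. By Jensen's inequality, setting $\theta=0$ never lowers a concave objective, although the linear regime $d_j=U_j$ has value $N(0)$.

### 3.4 Arbitrary recoding for any number of stages

For $u\in\{-1,1\}^T$, let $y\triangleright u$ have $j$th entry $y_j(S_j)$ if this is nonzero and $u_j$ otherwise.

**Theorem 3.5. (All concave procedures)** *Let $P$ be a trial with finite support and let $y^0$ be a partial regime. The following are equivalent.*

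*(i) Some sound concave procedure has a run on $P$ whose recommendation extends $y^0$.*

*(ii) The partial regime $y^0$ is correct in every twin of $P$.*

*(iii) There are an extension $y$ of $y^0$, functions $\gamma_j$, and functions $b_j$ with $E\{b_j(O)\mid S_j\}\ge0$, such that for every record in the support and every $u\in\{-1,1\}^T$,*

$$
W\{I(A=y\triangleright u)-I(A=u)\}\ \ge\ \sum_{j=1}^T\frac{A_j}{\pi_j}\gamma_j(H_j,u_1,\dots,u_j)+\sum_{j=1}^Tb_j(O)\,I\{u_j=-y_j(S_j)\}. \tag{3.2}
$$

The first sum in (3.2) has mean zero by randomization. Each $b_j$ is a recoded reward, namely a pessimistic share of the gain from following $y$ that is credited to stage $j$. Thus whatever a sound concave procedure can recommend can be verified by $T$ separate single-stage regressions. The main step of the proof shows that a maximal partial regime that is correct in all twins must improve every regime in every twin.

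## 4 Examples

### 4.1 Two stages with complete histories

Let $T=2$ and $S_j=H_j$. Put $Q_2(H_2,a)=E(R\mid H_2,A_2=a)$ and $Q_1(H_1,a)=E\{\max_{a'}Q_2(H_2,a')\mid H_1,A_1=a\}$. Define

$$
\Lambda_c(H_2)=c+\sum_{a=\pm1}E\{(R-c)_+\mid H_2,A_2=a\}.
$$

**Corollary 4.1.** *In this setting, $M_c$ has a maximizer that makes a first-stage recommendation at every $h_1$ satisfying*

$$
|Q_1(h_1,1)-Q_1(h_1,-1)|\ \ge\ \sum_{a=\pm1}E\Big\{\Lambda_c(H_2)-\max_{a'}Q_2(H_2,a')\ \Big|\ H_1=h_1,A_1=a\Big\}. \tag{4.1}
$$

*All maximizers abstain at almost every other $h_1$. Every sound concave procedure abstains at almost every $h_1$ where (4.1) fails for $c=c^*$.*

The case $c=0$ recovers the failure of the hinge found by Laha et al. (2024). The quantity $\Lambda_{c^*}$ is the bound of Lai and Robbins (1976) on the expected maximum of two variables with given marginal laws. So the first-stage effect must exceed the gain available to a clinician who knew both second-stage potential outcomes, under their most favorable coupling, summed over the two arms.

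If the second treatment is inert, each term on the right of (4.1) is a conditional mean of $|R-c|$. For example, take no covariates and a binary reward with success probabilities $0.85$ and $0.30$ in the two first-stage arms, so that the effect is $0.55$. The threshold is $1.15$ without centering, $0.675$ with mean centering and $0.45$ with median centering. Only the last of the three recommends a treatment.

### 4.2 An exact effect-size threshold

Take any $T\ge2$, no covariates, $S_j=H_j$ and $\pi_j=1/2$. Given $A$, let $R$ have law $F_+$ if $A_1=1$ and $F_-$ if $A_1=-1$, with means $m_+>m_-$. With $\alpha=2^{1-T}$, define the tail means

$$
\underline m_+=\frac1\alpha\int_0^\alpha F_+^{-1}(r)\,dr,\qquad \overline m_-=\frac1\alpha\int_{1-\alpha}^1F_-^{-1}(r)\,dr.
$$

These have the form of the trimming bounds of Horowitz and Manski (1995) and Lee (2009). Call an extended trial *well specified* if one of its regimes is optimal even among rules that use the entire history $(H_j,U_1,\dots,U_j)$.

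**Theorem 4.2.** *Consider concave procedures that recommend $A_1=1$ on this trial.*

*(a) A sound one exists if and only if $\underline m_+\ge\overline m_-$.*

*(b) One whose runs are correct on all well-specified extended trials exists if $m_+>\overline m_-$, and does not exist if $m_+<\overline m_-$.*

Part (b) shows that an obstruction remains even when the tailoring variables suffice for a globally optimal regime. For normal outcomes with common variance $\sigma^2$, the thresholds for $(m_+-m_-)/\sigma$ are $2\kappa_T$ and $\kappa_T$. Here $\kappa_T$ is the mean of the upper $\alpha$-tail of the standard normal law, and $\kappa_T\sim(2T\log2)^{1/2}$.

| Number of stages | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Correct on all extended trials | 1.60 | 2.54 | 3.29 | 3.94 |
| Correct on well-specified ones | 0.80 | 1.27 | 1.65 | 1.97 |

## 5 Discussion

At the population level, SOWL fails to be Fisher consistent only by abstaining. No sound mean-based concave procedure can remove its abstentions. For two stages, median centering removes all those that any sound concave procedure can remove. The thresholds in Section 4 suggest that many will remain at ordinary effect sizes.

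The lower bounds rely on scores that cannot represent interactions between the covariates added at different stages. They do not conflict with the Fisher consistency of BOWL when every rule is an unrestricted function of the entire history. They do not cover objectives that include an outcome model fitted to that entire history, or the nonconcave surrogates of Laha et al. (2024). These are the natural ways around the limits.

Several questions remain. We have not studied the estimation of $c^*$ or finite-sample rates. For $T\ge3$, Theorem 3.5 gives a linear program for each candidate $y$, but no efficient way to find a maximal one. Finally, the proofs use binary treatments in an essential way.

## Appendix A. Proofs

### Proof of Proposition 3.1

Clipping the scores to $[-1,1]$ does not lower $N$ and changes neither $\operatorname{sign}(f)$ nor $y^t$. We may therefore assume $|f_j|\le1$. These scores form a weakly compact subset of the product of the spaces $L^2(Z_j)$. On this set $N$ is concave, and it is norm-continuous by dominated convergence. Hence $N$ is weakly upper semicontinuous and attains its maximum on every nonempty closed convex subset. In particular, $N^*$ and $N^*(y)$ are attained.

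The map $z\mapsto\operatorname{sign}(z)I(|z|\ge t)$ is odd and nondecreasing, so it commutes with sign changes and with minima. Its integral over $t\in(0,1]$ is $z$ when $|z|\le1$. Therefore

$$
N(f)=\int_0^1N(y^t)\,dt. \tag{A.1}
$$

For partial regimes $y$ and $w$, put $y\sqcup w=\operatorname{sign}(y+w)$. Thresholding $(y+w)/2$ at any $t\le1/2$ gives $y\sqcup w$. Concavity and (A.1) thus yield

$$
N(y)+N(w)\le2N\{(y+w)/2\}\le N(y\sqcup w)+N^*.
$$

As in Kolmogorov (2012), apply this first with $w=d$ and then with $w=y\sqcup d$. Since $y\sqcup(y\sqcup d)=y\triangleright d$ and $N=V$ on regimes,

$$
V(d)-V(y\triangleright d)\le2\{N^*-N(y)\}. \tag{A.2}
$$

If $f$ is a maximizer, then (A.1) gives $N(y^t)=N^*$ for almost every $t$. Letting $t\downarrow0$ along such values shows that $\operatorname{sign}(f)$ is a maximizer, and (A.2) gives the claimed improvement.

For general $f$ and $r\le t$, the partial regime $y^r$ extends $y^t$. Hence (A.2) gives

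$$
V^*-V^*(y^t)\le V^*-V^*(y^r)\le2\{N^*-N(y^r)\}.
$$

Integrate over $r\in(0,t]$ and enlarge the range of the nonnegative right side to $(0,1]$. Then (A.1) gives (3.1). ∎

### Proof of Lemma 3.2

We use induction on the steps. The earlier scores of the run are functions of $O$, and their joint law with $O$ is the same in $P$ and in the twin. The procedure therefore specifies the same objective in both.

Given scores $g$ in the twin, put $\bar g_j(S_j)=E\{g_j(Z_j)\mid S_j\}$. This is a finite convex combination of points of $C_j$. By the definition of a twin, it equals $E\{g_j(Z_j)\mid O\}$. Jensen's inequality conditional on $O$ gives

$$
E\,L\{O;g_1(Z_1),\dots,g_T(Z_T)\}\le E\,L\{O;\bar g_1(S_1),\dots,\bar g_T(S_T)\}. \tag{A.3}
$$

Thus every maximizer for $P$ is a maximizer for the twin. The stopping decision and the final functions also agree. ∎

### A lemma for Theorems 3.3 and 3.4

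When each $U_j\in\{-1,1\}$, let $w\triangleright U$ denote the regime that follows $w_j(S_j)$ where it is nonzero and assigns $U_j$ elsewhere.

**Lemma A.1.** *Suppose a twin of $P$ with sign-valued $U_j$ satisfies $V_\dagger(w\triangleright U)=N(w)$ for every partial regime $w$ of $P$. Then $V_\dagger^*=N^*$ and $V_\dagger^*(y)=N^*(y)$ for every partial regime $y$ of $P$. If $y$ is correct in the twin, then $\operatorname{sign}(f)$ extends $y$ for some maximizer $f$ of $N$.*

*Proof.* By (A.1), $N^*(y)$ is the supremum of $N(w)$ over partial regimes $w$ that extend $y$. Hence $V_\dagger^*(y)\ge N^*(y)$.

Conversely, let $d$ be a regime of the twin that extends $y$. Its value equals its objective $N$ computed in the twin, which is at most $N(\bar d)$ by (A.3). Since $\bar d_j=y_j$ where $y_j\ne0$, we get $V_\dagger(d)\le N^*(y)$. Taking $y=0$ gives $V_\dagger^*=N^*$.

Finally, if $y$ is correct in the twin, then $N^*(y)=N^*$. Scores attaining $N^*(y)$ then maximize $N$, and their signs extend $y$. ∎

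### Proof of Theorem 3.3

Let $\alpha=2^{1-T}$. First suppose that $P(R>0\mid H_T,A_T)\le\alpha$. Using auxiliary randomization, choose $\zeta\in\{0,1\}$ such that $\zeta=1$ whenever $R>0$ and $P(\zeta=1\mid H_T,A_T)=\alpha$. Given $(O,\zeta)$, draw $U=(U_1,\dots,U_T)$ uniformly from $\{A,-A\}$ if $\zeta=1$, and uniformly from the other $2^T-2$ sign vectors if $\zeta=0$.

Both sets are symmetric under negation, so each $U_j$ is a fair sign independent of $O$. Given $(H_T,A_T)$, every sign vector has probability $\alpha/2=(1-\alpha)/(2^T-2)=2^{-T}$. Hence $U$ is independent of $(H_T,A_T)$, and (2.1) holds. We have constructed a twin.

On $\{R>0\}$, the vector $U$ equals $A$ or $-A$ with equal conditional probabilities. The conditional probability that $w\triangleright U=A$ is therefore $0$ if some $w_j=-A_j$, is $1$ if $w=A$, and is $1/2$ otherwise. This equals $m(A_1w_1,\dots,A_Tw_T)$, so $V_\dagger(w\triangleright U)=M(w)$. Lemmas 3.2 and A.1 prove the assertions for all concave procedures.

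For general $P$, replace $R$ by $R\eta/\alpha$, where $\eta$ is an independent Bernoulli variable with mean $\alpha$. This changes neither $M$ nor the runs of a mean-based procedure. The first case applies to the new trial. ∎

### Proof of Theorem 3.4

Let $c=c^*$. Put $\xi=1$ if $R>c$ and $\xi=-1$ if $R<c$. Because $c$ is a median of the equal mixture, ties can be broken at random, with a probability depending on $H_2$, so that

$$
P(\xi=1\mid H_2,A_2=1)+P(\xi=1\mid H_2,A_2=-1)=1.
$$

Take $\tilde A_2=\xi A_2$. The display says that $P(\tilde A_2=1\mid H_2,A_2=1)=P(\tilde A_2=1\mid H_2,A_2=-1)$. Thus $\tilde A_2$ is independent of $A_2$ given $H_2$.

Let $U_1$ be a fair sign independent of $(O,\xi)$, and put $U_2=U_1A_1\tilde A_2$. Each $U_j$ is a fair sign independent of $O$, which also gives (2.1) for $j=1$. Given $H_2$, the pair $(U_1,U_2)$ is a function of $(U_1,\tilde A_2)$ and is therefore independent of $A_2$. This gives (2.1) for $j=2$, so we have a twin.

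Given $(O,\xi)$, the pair $(U_1,U_2)$ equals $(A_1,\tilde A_2)$ or its negative with equal probabilities. Substituting $d=w\triangleright U$ in (2.2) gives

$$
V_\dagger(w\triangleright U)=E\{\tilde W\,m(A_1w_1,\tilde A_2w_2)+B\,m(A_1w_1)\}=M_c(w).
$$

Lemmas 3.2 and A.1 complete the proof. ∎

### Proof of Theorem 3.5

Lemma 3.2 shows that (i) implies (ii), since a partial regime with a correct extension is correct.

Assume (iii), and consider the following procedure. If the law of $O$ puts mass outside the support of $P$, abstain everywhere. Otherwise maximize $E\sum_j\{2b_j(O)g_j-g_j^2\}$, which gives $g_j=E\{b_j(O)\mid Z_j\}$. Recommend $y$ if all $g_j\ge0$ almost surely, and abstain everywhere if not.

This procedure recommends $y$ on $P$. Whenever it recommends $y$, put $u_j=d_j(Z_j)$ in (3.2) and take expectations. The first sum vanishes by (2.1), so

$$
V(y\triangleright d)-V(d)\ge\sum_jE\{g_j\,I(d_j=-y_j)\}\ge0.
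$$

The procedure is sound, and (i) holds. It remains to prove that (ii) implies (iii).

**Step 1: the polytope of twins.** Let $\mathcal C$ be the set of twins of $P$ with $U\in\{-1,1\}^T$, viewed as arrays $\mu(o,u)$ over the support of $P$. Consider all functions

$$
\lambda(o,u)=e(o)+\sum_j\frac{a_j}{\pi_j(a_j,h_j)}\gamma_j(h_j,u_1,\dots,u_j)+\sum_j\beta_j(o)u_j,\qquad E_P(\beta_j\mid S_j)=0. \tag{A.4}
$$

A nonnegative array $\mu$ belongs to $\mathcal C$ exactly when $\sum\mu\lambda=E_P\,e$ for all these functions. Indeed, the terms $e$ fix the law of $O$, and the terms $\gamma_j$ express (2.1). The terms $\beta_j$ say that $E_\mu(U_j\mid O)$ is a function of $S_j$, which is the required conditional independence because $U_j$ is binary. Thus $\mathcal C$ is a polytope.

Call $(j,s)$ a *node* if $P(S_j=s)>0$. A regime $\phi$ of such a twin assigns to each node a map from $\{-1,1\}$ to itself. There are finitely many regimes, and they can be composed node by node. Let $\phi\mu$ be the law obtained from $\mu$ by replacing each $U_j$ with $\phi_j(S_j,U_j)$. Then $\phi\mu\in\mathcal C$, and $\phi\mu$ is linear in $\mu$. With $v(\mu)=E_\mu\{W I(A=U)\}$, the value of $\phi$ in the twin $\mu$ is $v(\phi\mu)$.

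**Step 2: a maximal correct partial regime improves every twin.** Among the extensions of $y^0$ that are correct in all $\mu\in\mathcal C$, choose $y$ with the most nonzero nodes. Let $\iota$ be the regime $y\triangleright U$, and let $\Phi$ be the set of regimes that equal $y$ at its nonzero nodes. Define the convex set

$$
\mathcal K=\{\mu\in\mathcal C:\ \iota\mu=\mu,\ \ v(\phi\mu)\le v(\mu)\text{ for every regime }\phi\}.
$$

Every $\mu\in\mathcal C$ has an optimal regime $\chi\in\Phi$, because $y$ is correct. For any such $\chi$ we have $\chi\mu\in\mathcal K$. In particular, $\mathcal K$ is nonempty. Let

$$
G=\{\phi\in\Phi:\ v(\phi\mu)=v(\mu)\text{ for all }\mu\in\mathcal K\}.
$$

We claim that $\phi\phi=\iota$ for every $\phi\in G$. Suppose that $\phi$ is constant, with value $a$, at a node where $y$ abstains. For any $\mu\in\mathcal C$, with $\chi$ as above, we have $v(\phi\chi\mu)=v(\chi\mu)$. So $\phi\chi$ is optimal in $\mu$, extends $y$, and equals $a$ at that node. We could then add this decision to $y$, contradicting maximality. Hence at each node where $y$ abstains, $\phi$ is the identity or the negation. The claim follows.

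For each $\phi\in\Phi\setminus G$, choose an element of $\mathcal K$ at which $v(\phi\mu)<v(\mu)$. Let $\mu_0$ be the average of these elements, or any element of $\mathcal K$ if $G=\Phi$. Then $\mu_0\in\mathcal K$, and

$$
v(\phi\mu_0)<v(\mu_0)=v(\iota\mu_0)\quad\text{for all }\phi\in\Phi\setminus G.
$$

Now fix $\mu\in\mathcal C$ and put $\mu_\epsilon=(1-\epsilon)\mu_0+\epsilon\mu$. Let $\chi\in\Phi$ be optimal in $\mu_\epsilon$. For small $\epsilon>0$, every element of $\Phi\setminus G$ is still worse than $\iota$, so $\chi\in G$. Since $\chi\mu_\epsilon\in\mathcal K$,

$$
v(\iota\mu_\epsilon)=v(\chi\chi\mu_\epsilon)=v(\chi\mu_\epsilon)\ge v(\mu_\epsilon).
$$

By linearity and $\iota\mu_0=\mu_0$, we conclude that $v(\iota\mu)\ge v(\mu)$ for every $\mu\in\mathcal C$.

**Step 3: duality.** Let $\Delta(o,u)$ be the left side of (3.2). Step 2 says that $\sum\mu\Delta\ge0$ on $\mathcal C$, with equality at $\mu_0$. Linear programming duality gives a function $\lambda$ of the form (A.4) with $\lambda\le\Delta$ everywhere and $E_P\,e=0$.

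Let $\nu$ be the twin in which $U$ is uniform and independent of $O$. Under $\iota\nu$, the function $\Delta$ vanishes and $\lambda$ has mean zero. Since $\lambda\le\Delta$, it follows that $\lambda(o,y\triangleright u)=0$ for all $o$ and $u$. Therefore

$$
\Delta(o,u)\ge\lambda(o,u)-\lambda(o,y\triangleright u).
$$

On the right, $e$ cancels. The difference of the two values of $\gamma_j$ is a function of $(h_j,u_1,\dots,u_j)$, because $h_j$ determines $s_1,\dots,s_j$. Also $u_j-(y\triangleright u)_j=-2y_jI(u_j=-y_j)$. This gives (3.2) with $b_j=-2y_j(S_j)\beta_j$, and $E(b_j\mid S_j)=0$. ∎

### Proof of Corollary 4.1

By Proposition 3.1, it suffices to maximize $M_c$ over partial regimes $w$. With $x_j=(1+A_jw_j)/2$,

$$
M_c(w)=E\left[\frac1{\pi_1}\left\{cx_1+\frac{(R-c)_+\min(x_1,x_2)-(c-R)_+(x_1+x_2-1)_+}{\pi_2}\right\}\right].
$$

Take the conditional mean of the braces given $H_2$ and maximize over $w_2(H_2)$. The result is $0$ if $x_1=0$, and $\max_aQ_2(H_2,a)$ if $x_1=1$. If $x_1=1/2$, then $w_2=0$ gives $\Lambda_c/2$, while $w_2=a$ gives $Q_2(H_2,a)/2\le\Lambda_c/2$.

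At $h_1$, the choices $w_1=\pm1$ therefore yield $Q_1(h_1,\pm1)$, and abstention yields $\frac12\sum_aE(\Lambda_c\mid h_1,A_1=a)$. A nonzero choice is optimal exactly when (4.1) holds. The last assertion follows from Theorem 3.4. ∎

### Proof of Theorem 4.2

**Existence.** Let $c_+=F_+^{-1}(\alpha)$ and $c_-=F_-^{-1}(1-\alpha)$, and put

$$
\Gamma=2I(A_1=1)\{c_+-(c_+-R)_+/\alpha\}-2I(A_1=-1)\{c_-+(R-c_-)_+/\alpha\}.
$$

One least-squares step computes $g=E(\Gamma\mid Z_1)$. On the given trial, $g=\underline m_+-\overline m_-$.

In any extended trial, take later rules $d_2,\dots,d_T$, which may even use the entire history. Put $J=\alpha^{-1}\prod_{j\ge2}I(A_j=d_j)$ and $q^d(a)=E(RJ\mid A_1=a,Z_1)$. Then $0\le J\le1/\alpha$, and $J$ has conditional mean one. So for every constant $c$,

$$
c-\alpha^{-1}E\{(c-R)_+\mid A_1=a,Z_1\}\le q^d(a)\le c+\alpha^{-1}E\{(R-c)_+\mid A_1=a,Z_1\}.
$$

Hence $q^d(1)-q^d(-1)\ge g$. Recommending $A_1=1$ where $g\ge0$, and abstaining on all other decisions, is therefore sound. This proves existence in (a).

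For (b), replace the first braces in $\Gamma$ by $R$, and recommend $A_1=1$ where $g>0$. On the given trial, $g=m_+-\overline m_-$. The quantity $E(R\mid A_1=1,Z_1)$ is the average of $q^d(1)$ over fixed treatment sequences. Thus, where $g>0$, some continuation of $A_1=1$ strictly beats every continuation of $A_1=-1$. Every globally optimal regime takes $A_1=1$ there, so the recommendation is correct in a well-specified extended trial.

**Nonexistence.** Fix $p\in(0,\alpha]$. Let $\zeta$ indicate the upper $\alpha$-tail of $F_-$ when $A_1=-1$ and the lower $\alpha$-tail of $F_+$ when $A_1=1$. Split atoms at random, so that $P(\zeta=1\mid A)=\alpha$. Let $U_1$ be Bernoulli with mean $p$, independent of $(O,\zeta)$. Generate $\eta\in\{0,1\}$ as follows:

- If $U_1=1$, put $\eta=\zeta$.
- If $U_1=0$, put $\eta=1$ with probability $(\alpha-p\zeta)/(1-p)$.

If $\eta=1$, set $(U_2,\dots,U_T)=(A_2,\dots,A_T)$. Otherwise draw this vector uniformly from the other $2^{T-1}-1$ sign vectors.

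Direct calculation gives $P(\eta=1\mid O,\zeta)=\alpha$ and $P(\eta=1\mid A,U_1)=\alpha$. The first identity makes $(U_2,\dots,U_T)$ uniform and independent of $O$. The second makes the whole vector $U$ independent of $A$. We therefore have a twin, and in it every regime with $d_1\equiv1$ has value $m_+$.

Let $d$ assign $A_1=-1$ exactly when $U_1=1$, and assign $A_j=U_j$ for $j\ge2$. Compare it with the regime that has the same later rules and $d_1\equiv1$. The two differ only when $U_1=1$, and there $\eta=\zeta$. Hence

$$
V_\dagger(d)-m_+=p\{E(R\mid A_1=-1,\zeta=1)-E(R\mid A_1=1,\zeta=1)\}=p(\overline m_--\underline m_+).
$$

If $\underline m_+<\overline m_-$, recommending $A_1=1$ is incorrect in this twin, and Lemma 3.2 completes (a).

For (b), suppose $m_+<\overline m_-$. Use the same construction, but when $A_1=1$ let $\zeta$ be an independent Bernoulli variable with mean $\alpha$. Then $V_\dagger(d)-m_+=p(\overline m_--m_+)>0$. It remains to check that this twin is well specified. The conditional mean $E(R\mid A=a,U=u)$ behaves as follows:

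- If $a_1=1$, it equals $m_+$.
- If $a_1=-1$ and $u_1=1$, it equals $\overline m_-$ when $(a_2,\dots,a_T)=(u_2,\dots,u_T)$, and is at most $m_-$ otherwise.
- If $a_1=-1$ and $u_1=0$, it tends to $m_-<m_+$ as $p\downarrow0$.

For small $p$, the regime $d$ therefore selects a treatment sequence with the largest conditional mean for every $u$. Since $U$ is independent of $A$ and there are no other covariates, $d$ is optimal among all history-dependent regimes. Lemma 3.2 completes (b). ∎
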